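\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Hydrodynamic Limit and Emergent Leadership for a Delayed Cucker-Smale System on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a delayed leader-follower Cucker-Smale system in the hyperbolic scaling, where the memory length, the interaction range of the followers and their relaxation time are all of order $\e$. The memory survives the limit $\e\to0$: the velocity equation becomes $(1+\theta n)\partial_tu+u\cdot\nabla u=F$, where $n$ is the follower density, $\theta$ the rescaled mean delay and $F$ the force exerted by the leaders. On the line this yields a traffic model of Aw-Rascle-Zhang type. There we prove convergence of density and momentum for all times, beyond shocks, from both the kinetic equation and the particle system. We assume a time-independent memory kernel, a follower weight with finite first moment, freely moving histories, and a continuous initial profile supported on an interval. The data need not be small or monokinetic. When there are no leaders, we also compute the long-time mean velocities in the limit $\e\to0$. For a positive nonincreasing initial velocity they equal the velocity of the front, whatever the total momentum. In arbitrary dimension, we justify the limit for a short time when the data are monokinetic and the data and the leader-follower weight are analytic.
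\end{abstract}

\section{Introduction}

Animals and robots that align with their neighbours act on information that is slightly out of date. For the Cucker-Smale model \cite{CS}, this has led to a large literature on communication delays, whose main message is robustness. Flocking persists under point delays \cite{CH}, under distributed delays \cite{CP} and, for nonincreasing non-integrable weights, under delays of any size \cite{Car}. Leadership has been studied in the same spirit, with a hierarchy prescribed in advance \cite{Shen,PRV}. Recently Cicolani \cite{Cic}, following \cite{CCP}, considered leaders and followers with distributed memory. That paper proves flocking when the three communication weights have a common non-integrable lower envelope, and derives kinetic models with finitely or infinitely many leaders.

Here we ask what memory \emph{changes} in a flock that is much larger than the interaction range. Delay destroys the conservation of momentum, so both the macroscopic equations and the eventual velocity of the flock have to be found. Without delay, strong local alignment leads to Euler systems, and this was justified by relative entropy for smooth limits in \cite{KMT,FK}. With delay, a nonlocal hydrodynamic model with fixed range and fixed lag was studied in \cite{CH2}. Simulations and a linearized theory for the delayed Vicsek model indicate that delay changes the way signals cross a flock \cite{GKH}. We know of no earlier derivation of a local macroscopic system from a delayed Cucker-Smale model.

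We take the model of \cite{Cic} with a constant memory window and rescale it. The $m$ leaders $(y_i,w_i)$ and the $N$ followers $(x_i,v_i)$ move in $\R^d$ according to $\dot y_i=w_i$, $\dot x_i=v_i$ and
\begin{equation}\label{particles}
\begin{aligned}
\dot w_i(t)&=\frac1m\sum_{j=1}^m\int\psi(|y_i(t)-y_j(t-\e s)|)\,(w_j(t-\e s)-w_i(t))\,G(ds),\\
\dot v_i(t)&=\frac1{\e N}\sum_{j=1}^N\int\phi_\e(|x_i(t)-x_j(t-\e s)|)\,(v_j(t-\e s)-v_i(t))\,G(ds)\\
&\quad+\frac1m\sum_{j=1}^m\int\rho(|x_i(t)-y_j(t-\e s)|)\,(w_j(t-\e s)-v_i(t))\,G(ds),
\end{aligned}
\end{equation}
where $\phi_\e(r)=\e^{-d}\phi(r/\e)$. This describes a flock whose size is $1/\e$ interaction radii, observed over $1/\e$ memory lengths, under a weak long-range influence of the leaders. Setting
\[
\mathcal F^\e_\kappa[f](t,x,v):=\iint\kappa(|x-\bar x|)(\bar v-v)\,f_{t-\e s}(d\bar x,d\bar v)\,G(ds),
\]
the corresponding kinetic system is
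\begin{equation}\label{kinetic}
\begin{aligned}
&\partial_tg^\e+w\cdot\nabla_yg^\e+\nabla_w\cdot(\mathcal F^\e_\psi[g^\e]g^\e)=0,\\
&\partial_tf^\e+v\cdot\nabla_xf^\e+\nabla_v\cdot\bigl((\e^{-1}\mathcal F^\e_{\phi_\e}[f^\e]+\mathcal F^\e_\rho[g^\e])f^\e\bigr)=0.
\end{aligned}
\end{equation}
We work with probability measures transported by the characteristics. Thus \eqref{kinetic} contains \eqref{particles} and both mean-field regimes of \cite{Cic}. We denote by $n^\e_t$ and $j^\e_t$ the spatial marginals of $f^\e_t$ and $vf_t^\e$. The standing assumptions are as follows.
\begin{itemize}
\item[(A1)] $G$ is a probability measure on $[0,\tau]$ with $\theta:=\int s\,G(ds)>0$. A point delay is allowed.
\item[(A2)] The weights $\phi,\psi,\rho$ are nonnegative, bounded and Lipschitz, with $\int_{\R^d}\phi(|\zeta|)d\zeta=1$ and $\int_{\R^d}|\zeta|\phi(|\zeta|)d\zeta<\infty$. The leader datum $g_0$ is compactly supported and independent of $\e$, and the leaders move with constant velocity for $t\le0$.
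\end{itemize}
Let $g_t$ solve the undelayed leader equation with datum $g_0$, and put
\[
F(t,x,v):=\int\rho(|x-y|)(w-v)\,g_t(dy,dw).
\]
For a smooth velocity field $u$, the quotient $\e^{-1}(u(t-\e s,x-\e\zeta)-u(t,x))$ tends to $-s\partial_tu-\zeta\cdot\nabla u$. The second term has zero average, but the first does not. This suggests the limit
\begin{equation}\label{hydro}
\partial_tn+\nabla\cdot(nu)=0,\qquad(1+\theta n)\,\partial_tu+u\cdot\nabla u=F(t,x,u).
\end{equation}
Velocity is thus advected at the reduced speed $u/(1+\theta n)$. An advection coefficient different from one is a feature of the phenomenological theory of Toner and Tu \cite{TT}; here it is produced by memory. For $d=1$ and smooth solutions, \eqref{hydro} is equivalent to
\begin{equation}\label{arz}
\partial_tn+\partial_x(nu)=0,\qquad\partial_t(n\omega)+\partial_x(nu\omega)=nF(t,x,u),\qquad\omega=(1+\theta n)u.
\end{equation}
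This is a generalized Aw-Rascle-Zhang traffic model \cite{AR,Zh,FHS}. Such models have been obtained from nonlocal traffic dynamics, see \cite{CT,MS}, where drivers are assumed to look ahead. In \eqref{particles} the weights are isotropic.

On the line we impose the following conditions on the followers.
\begin{itemize}
\item[(A3)] The initial profile is $f_0=n_0(x)\mu_x(dv)dx$. Here $n_0\in C(\R)$ is a probability density with support $I=[x_-,x_+]$, and $(\mu_x)_{x\in I}$ is a narrowly continuous family of probability measures on $[-R,R]$. We take $R>0$ so large that it also bounds the initial speeds of the leaders.
\item[(A4)] The followers move with constant velocity for $t\le0$. The data $f_0^\e$ are supported in $I\times[-R,R]$, and there are numbers $\Delta_\e\to0$ such that, for all intervals $E,J$,
\begin{equation}\label{disc}
|f_0^\e(E\times J)-f_0(E\times J)|\le\Delta_\e\,(\e+n_0(E)).
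\end{equation}
\end{itemize}

\begin{oss}\label{random}
The choice $f_0^\e=f_0$ satisfies \eqref{disc}. Almost surely, so does the empirical measure of $N$ independent samples from $f_0$, provided $\e=\e_N\to0$ and $N\e/\log N\to\infty$. Indeed, the relative Vapnik-Chervonenkis inequalities \cite[Theorem 5.1]{BBL} and the Borel-Cantelli lemma give, for large $N$ and all rectangles $Q$,
\[
|f_0^\e(Q)-f_0(Q)|^2\le C\,(f_0^\e(Q)+f_0(Q))\,N^{-1}\log N,
\]
which implies \eqref{disc}. Our one-dimensional results therefore apply directly to \eqref{particles} when a typical follower has many more than $\log N$ neighbours.
\end{oss}

Let $u_0(x):=\int v\,\mu_x(dv)$ and $\omega_0:=(1+\theta n_0)u_0$. The distribution function $M_0$ of $n_0$ is a homeomorphism from $I$ onto $[0,1]$. Define $B$ and $W\in C([0,1])$ by
\[
\Pi(r):=\int_0^r\rho(|\sigma|)d\sigma,\qquad B(t,x):=\int\Pi(y-x)\,g_t(dy,dw),\qquad W(M_0(x)):=\omega_0(x)-B(0,x),
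\]
and let $A(a):=\int_0^aW$. The limit will be selected by a scalar equation for the distribution function of $n$:
\begin{equation}\label{hj}
(1+\theta\,\partial_xM)\,\partial_tM+(W(M)+B(t,x))\,\partial_xM=0,\qquad M(0,\cdot)=M_0.
\end{equation}

\begin{defn}\label{sol}
A \emph{solution} of \eqref{hj} is a family $M(t,x)=n_t((-\infty,x])$, $t\ge0$, of distribution functions of probability measures such that $M(0,\cdot)=M_0$,
\begin{equation}\label{speed}
M(s,x)\le M(t,x+R|t-s|),\qquad s,t\ge0,\ x\in\R,
\end{equation}
$M$ is a viscosity subsolution, and $M_-(t,x):=n_t((-\infty,x))$ is a viscosity supersolution. Here $U$ is a subsolution (supersolution) if, for every $\varphi\in C^1$,
\[
(1+\theta\varphi_x)\varphi_t+(W(U)+B)\varphi_x\le0\quad(\ge0)
\]
at each local maximum (minimum) of $U-\varphi$ in $\{t>0\}$.
\end{defn}

Our main result is the following, where $d_1$ is the $1$-Wasserstein distance.

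\begin{thm}[Global hydrodynamic limit]\label{main}
Let $d=1$ and assume \textup{(A1)--(A4)}. Then \eqref{hj} has a unique solution $M$. Set $n:=\partial_xM$ and $\omega:=W(M)+B$, and let $T>0$ be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] The densities converge, and
\[
\lim_{\e\to0}\ \sup_{t\ge0}\ \frac{d_1(n_t^\e,n_t)}{1+t}=0.
\]
\item[\textup{(ii)}] The momenta $j^\e_tdt$ converge narrowly on $[0,T]\times\R$ to $u\,n_tdt$. Here $u=\omega/(1+\theta n^{ac})$ on the absolutely continuous part $n^{ac}$ of $n$, and $u=0$ on the singular part. The two balance laws in \eqref{arz} hold in distributions, with $n\omega$ understood as $\partial_xA(M)+Bn$. This is the ordinary product whenever $n_t$ has no atoms.
\item[\textup{(iii)}] If $u_0$ and the initial velocities of the leaders are bounded below by some $v_*>0$, then $n\in L^\infty([0,T]\times\R)$, and $1+\theta n\le\omega/v_*$ a.e. on $\{n>0\}$.
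\item[\textup{(iv)}] If $\phi(|\cdot|)$ is positive definite and $G$ has a nonincreasing density, then $f^\e_tdt$ converges narrowly on $[0,T]\times\R^2$ to $n_t(dx)\delta_{u(t,x)}(dv)dt$.
\end{enumerate}
\end{thm}

The condition on $\phi$ in (iv) holds for Gaussians, exponentials and the normalized Cucker-Smale weights $c_\beta(1+r^2)^{-\beta}$ with $\beta>1$.

\begin{oss}\label{sharp}
Let $\rho\equiv0$. Shocks do occur: if $\omega_0\equiv1$, then \eqref{arz} reduces to the scalar conservation law with strictly concave flux $n/(1+\theta n)$ and compactly supported datum. Also, the continuity of $n_0$ at the ends of $I$ cannot be dropped. For $n_0=\one_{[0,1]}$ and $\mu_x=\delta_1$, the flock translates rigidly for every $\e$. But $W\equiv1+\theta$, and the test function $1+\frac12(x-1-t)$ shows that this translation is not a subsolution of \eqref{hj}.
\end{oss}

When $u>0$, neither characteristic speed of \eqref{arz} exceeds the speed of the agents. Our second result shows that this creates a hierarchy in a flock of identical agents. For $x\in I$, define
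\[
c(x):=\operatorname{median}\Bigl\{\min_{[x,x_+]}\omega_0,\ 0,\ \max_{[x_-,x]}\omega_0\Bigr\}.
\]
Let $X^\e(t,z)$ be the position of the follower with initial state $z=(x,v)$.

\begin{thm}[Emergent leadership]\label{leader}
Let $d=1$, assume \textup{(A1)--(A4)}, and suppose that there are no leaders, that is, $\rho\equiv0$.
\begin{enumerate}
\item[\textup{(i)}] Let $M,\widetilde M$ be the limits for two profiles as in \textup{(A3)} with $u_0,\widetilde u_0>0$. Suppose that $x_1$ belongs to both supports and that $(n_0,u_0)=(\widetilde n_0,\widetilde u_0)$ to the right of $x_1$. Then $\max\{M,a_1\}=\max\{\widetilde M,a_1\}$ for all times, where $a_1=M_0(x_1)$.
\item[\textup{(ii)}] With no sign condition on $u_0$, for every compact interval $I'\subset(x_-,x_+)$,
\[
\lim_{\e\to0}\ \limsup_{t\to\infty}\ \sup_{z=(x,v)\in\supp f_0^\e,\ x\in I'}\Bigl|\frac{X^\e(t,z)}t-c(x)\Bigr|=0.
\]
\end{enumerate}
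\end{thm}

By (i), each front portion of a right-moving flock evolves independently of everything behind it. This is the structure postulated in \cite{Shen}. By (ii), if $u_0$ is positive and nonincreasing, then $c\equiv u_0(x_+)$ for every $\theta>0$. The flock then adopts the velocity of its front, where the initial density vanishes. Without memory, its centre of mass would keep the velocity $\int n_0u_0$.

Finally, the system \eqref{hydro} is the limit in every dimension for analytic data.

\begin{thm}[Analytic data]\label{analytic}
Let $d\ge1$ and assume \textup{(A1)--(A2)}. Suppose that a probability density $n_0$, a velocity field $u_0$ and the function $x\mapsto\rho(|x|)$ have bounded holomorphic extensions to a strip $\{x\in\mathbb C^d:|\operatorname{Im}x|<r\}$. Prescribe the history $f_s^\e=n_0\otimes\delta_{u_0}$ for $s\le0$. Then there is $T>0$ such that, for all small $\e$, \eqref{kinetic} has a solution with $f^\e=n^\e\otimes\delta_{u^\e}$ on $[0,T]$. As $\e\to0$, $(n^\e,u^\e)$ converges locally uniformly on $[0,T]\times\R^d$ to a classical solution of \eqref{hydro} with datum $(n_0,u_0)$.
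\end{thm}

We build on several known ideas. The first-order reduction on the line is due, without delay, to Ha, Park and Zhang \cite{HPZ}. Distribution functions were used for pressureless and alignment dynamics in \cite{BG,LT}. Viscosity limits of monotone schemes and particle systems appear in \cite{BS,FIM}, and the doubling of variables is standard \cite{CIL}. Two points need new arguments. First, agents overtake each other and there is an initial layer; we handle both by labelling agents according to the rank of a conserved quantity. Second, \eqref{hj} is in general neither monotone nor Lipschitz in $M$. We compare it directly with the delayed dynamics through a growing spatial shift, and the memory term closes the estimate.

Section \ref{sec2} contains the first-order formulation and the comparison estimate. Theorems \ref{main}, \ref{leader} and \ref{analytic} are proved in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}, respectively.

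\section{Delayed dynamics on the line}\label{sec2}

In Sections \ref{sec2}--\ref{sec4} we take $d=1$ and assume (A1)--(A4). The symbol $o(1)$ denotes a quantity that vanishes as $\e\to0$, uniformly with respect to time and to the agent considered. We often write $X=X^\e$ and $V=\partial_tX^\e$.

\subsection{Preliminaries}

Let $M^\e(t,\cdot)$ be the distribution function of $n_t^\e$. Put $\Phi(r):=\int_{-\infty}^r\phi(|\zeta|)d\zeta$, so that $\Phi(-r)=1-\Phi(r)$, and define
\begin{align*}
S^\e(t,x)&:=\iint\Phi\Bigl(\frac{x-\bar x}\e\Bigr)n^\e_{t-\e s}(d\bar x)\,G(ds)=\iint M^\e(t-\e s,x-\e\zeta)\,\phi(|\zeta|)\,d\zeta\,G(ds),\\
B^\e(t,x)&:=\iint\Pi(y-x)\,g^\e_{t-\e s}(dy,dw)\,G(ds),\\
\nu^\e(x,v)&:=v+\e^{-1}S^\e(0,x)-B^\e(0,x).
\end{align*}

\begin{prop}[Preliminary estimates]\label{prelim}
The following statements hold.
\begin{enumerate}
\item[\textup{(i)}] The characteristics exist globally, are unique, and satisfy, for $t\ge0$,
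\begin{equation}\label{first}
V(t,z)=\nu^\e(z)+B^\e(t,X(t,z))-\e^{-1}S^\e(t,X(t,z)).
\end{equation}
\item[\textup{(ii)}] All velocities stay in the convex hull of the initial velocities. In particular, $|V|\le R$.
\item[\textup{(iii)}] $B$ is nonincreasing in $x$, $|\partial_tB|\le R\|\rho\|_\infty$, and there is $C_0$ such that, for $t\geq0$,
\[
B(t,x+C_0\e(1+t))\le B^\e(t,x)\le B(t,x-C_0\e(1+t)).
\]
\end{enumerate}
\end{prop}

\begin{proof}
\emph{(i)} Positions have the velocities as derivatives also in the history. Hence, along a characteristic,
\[
\tfrac d{dt}S^\e(t,X)=-\mathcal F^\e_{\phi_\e}[f^\e](t,X,V),\qquad\tfrac d{dt}B^\e(t,X)=\mathcal F^\e_\rho[g^\e](t,X,V).
\]
So the follower equation is equivalent to \eqref{first}. Similarly, with $\Psi(r):=\int_0^r\psi(|\sigma|)d\sigma$, the equation for the leader positions $Y^\e$ says that
\begin{equation}\label{firstleader}
\partial_tY^\e(t,z)-\iint\Psi\bigl(Y^\e(t-\e s,z')-Y^\e(t,z)\bigr)g_0(dz')G(ds)
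\end{equation}
is constant in time. These are globally Lipschitz delay equations in $C(\supp f_0^\e)$ and $C(\supp g_0)$, and Picard iteration applies.

\emph{(ii)} Let $\bar v(t)$ be the supremum of all velocities up to time $t$. Every velocity satisfies $\dot V\le C_\e(\bar v(t)-V)$. Integration gives $\bar v(t)\le e^{-C_\e t}\bar v(0)+(1-e^{-C_\e t})\bar v(t)$, so $\bar v(t)=\bar v(0)$. The lower bound is symmetric.

\emph{(iii)} The first two claims follow from the definition of $B$. By (ii), removing the delay changes \eqref{firstleader} by at most $\e\theta R\|\psi\|_\infty$. If $Y$ is the undelayed flow, the difference $D=Y^\e-Y$ therefore solves
\[
\partial_tD(t,z)=\int k(t,z,z')\bigl(D(t,z')-D(t,z)\bigr)g_0(dz')+O(\e),\qquad0\le k\le\|\psi\|_\infty.
\]
As in (ii), the homogeneous equation does not increase the supremum norm, so $|D|\le C\e t$. Thus $|Y^\e(t-\e s,z)-Y(t,z)|\le C_0\e(1+t)$, and we conclude because $\Pi$ is nondecreasing.
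\end{proof}

We label each follower by the rank of its conserved quantity $\nu^\e$.

\begin{defn}
The set of \emph{labelled followers} is
\[
\Gamma^\e:=\bigl\{(a,z)\in[0,1]\times\supp f_0^\e:\ f_0^\e(\nu^\e<\nu^\e(z))\le a\le f_0^\e(\nu^\e\le\nu^\e(z))\bigr\}.
\]
It carries the probability $\PP$, with expectation $\E$, obtained by sampling $z$ from $f_0^\e$ and then $a$ uniformly between the two bounds. On $\Gamma^\e$ we set $W^\e(a,z):=\nu^\e(z)-a/\e$.
\end{defn}

The lower bound for $a$ is lower semicontinuous in $z$ and the upper bound is upper semicontinuous, so $\Gamma^\e$ is compact. Under $\PP$, the label $a$ is uniform on $[0,1]$. Equation \eqref{first} becomes
\begin{equation}\label{label}
V=W^\e+B^\e(t,X)+\frac{a-S^\e(t,X)}\e.
\end{equation}

\begin{oss}\label{reflect}
Changing the signs of all positions and velocities preserves the assumptions. It replaces $a$, $W^\e$, $W(a)$, $B(t,x)$ and $M(t,x)$ by $1-a$, $-W^\e$, $-W(1-a)$, $-B(t,-x)$ and $1-M_-(t,-x)$, and it exchanges subsolutions and supersolutions. We refer to this symmetry as \emph{reflection}.
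\end{oss}

The next lemma accounts for the initial layer.

\begin{lem}\label{initial}
Write $M_0^\e=M^\e(0,\cdot)$. For small $\e$ and $(a,z)\in\Gamma^\e$, with $z=(x,v)$,
\begin{equation}\label{init1}
|W^\e|\le C,\qquad|a-M_0^\e(x)|\le C\e,\qquad a=M_0(x)+o(1).
\end{equation}
Moreover, for each fixed $\eta>0$,
\begin{equation}\label{init2}
W^\e\ge W(a)-o(1)\ \text{ if }a\ge\eta,\qquad W^\e\le W(a)+o(1)\ \text{ if }a\le1-\eta.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{disc}, $M_0^\e\to M_0$ uniformly and the atoms of $n_0^\e$ have mass at most $\e\Delta_\e$. Therefore
\begin{equation}\label{unif}
l-\e\Delta_\e\le n_0^\e(M_0^\e<l)\le n_0^\e(M_0^\e\le l)\le l,\qquad l\in[0,1].
\end{equation}
Also, let $E_\e\subset I$ be intervals shrinking to a point $x_*$, and let $\lambda\in[0,\infty)$. By \eqref{disc}, $n_0(E_\e)/\e\to\lambda$ if and only if $n_0^\e(E_\e)/\e\to\lambda$, and in this case
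\begin{equation}\label{local}
\e^{-1}f_0^\e(E_\e\times\cdot)\to\lambda\mu_{x_*}\quad\text{narrowly}.
\end{equation}

\emph{\textbf{Step 1.}} Since the histories are free,
\[
\frac{S^\e(0,x)-M_0^\e(x)}\e=\frac1\e\int K\Bigl(\frac{x-\bar x}\e,\bar v\Bigr)f_0^\e(d\bar x,d\bar v),\qquad K(\zeta,v):=\int\bigl[\Phi(\zeta+sv)-\one_{\zeta\ge0}\bigr]G(ds).
\]
We have $\int K(\zeta,v)d\zeta=\theta v$ and $|K|\le1-\Phi(|\zeta|-R\tau)$. This majorant is integrable by (A2) and decreases in $|\zeta|$.

Let $x_\e\to x_*$ in $I$, and consider the image of $\e^{-1}f_0^\e$ under $(\bar x,\bar v)\mapsto((x_\e-\bar x)/\e,\bar v)$. By \eqref{disc}, it gives uniformly bounded mass to strips of unit width. By \eqref{local} and the continuity of $n_0$ on $\R$, it converges vaguely to $n_0(x_*)d\zeta\otimes\mu_{x_*}$. As $K$ is continuous off $\{\zeta=0\}$, the above quotient at $x_\e$ tends to $\theta n_0(x_*)u_0(x_*)$. Hence, uniformly on $I\times[-R,R]$,
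\begin{equation}\label{nu}
\nu^\e(x,v)=\e^{-1}M_0^\e(x)+v+h(x)+o(1),\qquad h:=\theta n_0u_0-B(0,\cdot).
\end{equation}
In particular $|\e\nu^\e-M_0^\e|\le C\e$. Together with \eqref{unif}, this proves \eqref{init1}.

\emph{\textbf{Step 2.}} By reflection, it suffices to prove the first inequality in \eqref{init2}. Take any sequence $(a_\e,z_\e)\in\Gamma^\e$ with $a_\e\ge\eta$, and put $l_\e:=\e\nu^\e(z_\e)$. Along a subsequence, $a_\e$ and $l_\e$ tend to some $a_*=M_0(x_*)>0$, and $(1-l_\e)/\e\to\beta\in(-\infty,+\infty]$.

Let $\xi(x):=(M_0^\e(x)-l_\e)/\e$. For a bounded interval $J$, the set $\{x\in I:\xi(x)\in J\}$ is an interval shrinking to $x_*$, possibly empty. By \eqref{unif}, its $n_0^\e$-mass is $\e|J\cap(-\infty,\beta)|+o(\e)$. So, by \eqref{local}, the image of $\e^{-1}f_0^\e$ under $(x,v)\mapsto(\xi,v)$ converges vaguely to $\one_{\xi<\beta}\,d\xi\otimes\mu_{x_*}$. Fix $L>R+\|h\|_{L^\infty(I)}$. Then \eqref{nu} and \eqref{unif} give
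\begin{align*}
a_\e\le f_0^\e(\nu^\e\le\nu^\e(z_\e))&\le f_0^\e(\xi\le-L)+f_0^\e\bigl(-L<\xi\le-v-h(x_*)+o(1)\bigr)\\
&\le l_\e-\e L+\e\int\bigl(L-v-h(x_*)\bigr)\mu_{x_*}(dv)+o(\e)\\
&=l_\e-\e W(a_*)+o(\e).
\end{align*}
Since $W^\e(a_\e,z_\e)=(l_\e-a_\e)/\e$, the claim follows.
\end{proof}

\subsection{The comparison estimate}

Call a function $\varphi(t,x)$ a \emph{barrier} if it is nonnegative, nondecreasing in $x$, and $C^2$ with bounded first and second derivatives.

\begin{lem}[Contact inequality]\label{contact}
Let $t\ge0$, and let $\varphi$ be a barrier on $[t-\e\tau,t]\times\R$ such that $a'\le\varphi(t',X(t',z'))$ for all $(a',z')\in\Gamma^\e$ and $t'\in[t-\e\tau,t]$. Suppose that equality holds at time $t$ for $(a,z)$, and write $X=X(t,z)$. Then
\[
V(t,z)\ge W^\e(a,z)+B^\e(t,X)+\theta\varphi_t(t,X)-o(1),
\]
where the error depends on $\varphi$ only through the bounds on its derivatives.
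\end{lem}

\begin{proof}
Since the labels are uniform and $\varphi$ is nondecreasing in $x$,
\[
M^\e(t',x')=\PP(X(t',z')\le x')\le\PP(a'\le\varphi(t',x'))\le\varphi(t',x').
\]
Insert this in the definition of $S^\e$. Taylor's formula and $\int\zeta\phi(|\zeta|)d\zeta=0$ yield
\[
S^\e(t,X)\le a-\e\theta\varphi_t(t,X)+C\e\int\min\bigl\{1+|\zeta|,\ \e(1+|\zeta|)^2\bigr\}\phi(|\zeta|)\,d\zeta.
\]
The integral tends to zero by (A2), and \eqref{label} gives the result.
\end{proof}

\begin{oss}\label{cone}
Suppose that $U$ satisfies \eqref{speed} and that $U-\varphi$ has a local extremum at $(t,x)$, with $t>0$. Then $|\varphi_t|\le R\varphi_x$ at that point, because $U(t\pm h,x-Rh)\le U(t,x)\le U(t\pm h,x+Rh)$ for small $h>0$. Note also that \eqref{speed} makes $M$ upper semicontinuous and $M_-$ lower semicontinuous, and that $M_-$ inherits \eqref{speed}.
\end{oss}

Our barriers are built from the function $\chi(r):=\eta\log(1+e^{r/\ell})$, with parameters $\eta,\ell>0$. It is positive and satisfies
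\begin{equation}\label{chi}
0<\chi'\le\frac\eta\ell,\qquad\chi(r)\ge\frac{\eta r}\ell,\qquad\chi\le\eta\ \text{ on }(-\infty,0],\qquad\chi'\ge\frac\eta{2\ell}\ \text{ on }[0,\infty).
\end{equation}

\begin{prop}[Comparison]\label{compare}
Let $U:[0,\infty)\times\R\to[0,1]$ be a lower semicontinuous supersolution that is nondecreasing in $x$ and satisfies \eqref{speed} and $U(0,\cdot)\ge M_0$. For each $\delta\in(0,1)$ and all sufficiently small $\e$,
\[
a\le U\bigl(t,X^\e(t,z)+\delta(1+t)\bigr)+\delta\qquad\text{for all }t\ge0,\ (a,z)\in\Gamma^\e.
\]
\end{prop}

\begin{proof}
Choose $\eta\in(0,\delta/2)$ such that $|W(a)-W(b)|\le\delta/4$ whenever $|a-b|\le2\eta$. Then choose $\ell,\lambda>0$ with
\begin{equation}\label{param}
\frac\ell\eta\le\frac\delta4,\qquad\frac{\delta\theta\eta}{2\ell}\ge2\|W\|_\infty,\qquad R\lambda\max\{2,\|\rho\|_\infty\}\le\frac\delta4.
\end{equation}
Let $\gamma(r):=2R(\sqrt{\lambda^2+r^2}-\lambda)$ and $\sigma(t,x,s,y):=x-y+\delta(1+t)+\gamma(t-s)$. For $t\ge-\e\tau\geq-\frac12$, $(a,z)\in\Gamma^\e$, $s\ge0$ and $y\in\R$, put
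\[
Z:=a-U(s,y)-\eta-\chi\bigl(\sigma(t,X(t,z),s,y)\bigr).
\]
We show that $Z<0$ everywhere for small $\e$. The choice $s=t$, $y=X(t,z)+\delta(1+t)$ then proves the proposition.

\emph{\textbf{Step 1.}} At a point where $Z\ge0$, we have $\chi(\sigma)\le1$, hence $\sigma\le\delta/4$. We also have $U(s,y)<1$. Using \eqref{param} and \eqref{speed}, we get
\begin{equation}\label{where}
X(t,z)+\delta(\tfrac12+t)+2R|t-s|\le y\le x_++Rs.
\end{equation}
As $Z$ is upper semicontinuous, the set $\{Z\ge0,\ t\le T\}$ is compact for every $T$.

This set contains no point with $t\le0$ or $s=0$. Indeed, at such a point $|t-s|=|t|+s$. Writing $z=(x,v)$, we have $X(t,z)\ge x-R|t|$, so \eqref{where} gives $y\ge x+Rs$. Then $U(s,y)\ge M_0(x)\geq a-o(1)$ by \eqref{init1}, and $Z<0$.

If the claim fails, there is therefore a first time $t>0$ at which $Z\ge0$ for some $(a,z,s,y)$, and $s>0$. By continuity in $t$, we have $Z\le0$ up to and including that time, with equality at this point. From now on $\sigma$ and $X$ denote the values there, and
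\[
b:=U(s,y),\qquad p:=\chi'(\sigma)>0,\qquad k:=-\gamma'(t-s).
\]

\emph{\textbf{Step 2.}} The function $(s',y')\mapsto U(s',y')+\chi(\sigma(t,X,s',y'))$ has a minimum at $(s,y)$. The corresponding test function has time derivative $-pk$ and space derivative $p$. Since $U$ is a supersolution,
\begin{equation}\label{macro}
k(1+\theta p)\le W(b)+B(s,y).
\end{equation}
Remark \ref{cone} gives $|k|\le R$, which forces $|t-s|\le\lambda$. If $C_0\e\le\delta/2$, then Proposition \ref{prelim}(iii) and \eqref{where} imply
\begin{equation}\label{Bs}
B(s,y)\le B(t,y)+\tfrac\delta4\le B^\e(t,X)+\tfrac\delta4.
\end{equation}

\emph{\textbf{Step 3.}} The barrier $\varphi(t',x'):=b+\eta+\chi(\sigma(t',x',s,y))$ satisfies the hypotheses of Lemma \ref{contact}. The bounds on its derivatives do not depend on $\e$ or on the contact point. At that point $\varphi_t=p(\delta-k)$ and $\varphi_x=p$. The function $t'\mapsto\varphi(t',X(t',z))$ is at least $a$ before time $t$ and equals $a$ at time $t$. Its derivative there is nonpositive, so $V\le k-\delta$. Since $a\ge\eta$, Lemma \ref{contact} and \eqref{init2} give
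\[
k-\delta\ge W(a)+B^\e(t,X)+\theta p(\delta-k)-o(1).
\]
Combining this with \eqref{macro} and \eqref{Bs}, we find
\begin{equation}\label{final}
\delta+\delta\theta p\le W(b)-W(a)+\tfrac\delta4+o(1).
\end{equation}
If $\sigma\le0$, then $0<a-b=\eta+\chi(\sigma)\le2\eta$, so $W(b)-W(a)\le\delta/4$. If $\sigma>0$, then $\delta\theta p\ge2\|W\|_\infty$ by \eqref{chi} and \eqref{param}. In both cases \eqref{final} fails once $\e$ is below a threshold independent of $t$.
\end{proof}

\section{Global existence and hydrodynamic limit}\label{sec3}

\subsection{Well-posedness and convergence of the density}

\begin{proof}[Proof of Theorem \ref{main}: existence, uniqueness and \textup{(i)}]
The curves $n^\e$ are $R$-Lipschitz for $d_1$, and $n^\e_t$ is supported in $I+[-Rt,Rt]$. Along a subsequence they converge, locally uniformly in time, to a curve $n$. Its distribution function $M$ satisfies \eqref{speed} and $M(0,\cdot)=M_0$. We show that $M$ is a subsolution. By reflection, it is then a solution.

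As usual \cite{CIL}, it suffices to consider a smooth $\varphi$ such that $M-\varphi$ has a strict local maximum, equal to zero, at $(t_0,x_0)$ with $t_0>0$. By Remark \ref{cone}, there is nothing to prove unless $\varphi_x(t_0,x_0)>0$. In that case $a_0:=M(t_0,x_0)>0$, because $\varphi\ge M\ge0$ nearby.

We first make $\varphi$ a barrier. Choose $r\in(0,t_0)$ such that on the square $|t-t_0|,|x-x_0|\le r$ we have $\varphi>0$, $\varphi_x>0$ and, except at the centre, $M<\varphi$. Take smooth nondecreasing functions $\alpha:\R\to[x_0-r,x_0+r]$ and $\beta:\R\to[0,1]$, both constant near $\pm\infty$, such that
\begin{itemize}
\item $\alpha(x)=x$ for $|x-x_0|\le r/2$, and $\alpha(x)\ge x$ for $x\le x_0$;
\item $\beta(x)=0$ for $x\le x_0+r/4$, and $\beta(x)=1$ for $x\ge x_0+r/2$.
\end{itemize}
Replace $\varphi$ by $\varphi(t,\alpha(x))+\beta(x)$, which agrees with it near $(t_0,x_0)$. This is a barrier with positive infimum on the strip $|t-t_0|\le r$. Since $M$ is monotone in $x$ and $M\le1$, we have $M<\varphi$ on this strip except at $(t_0,x_0)$.

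Let $m_\e$ be the maximum of $a-\varphi(t,X(t,z))$ over $|t-t_0|\le r$ and $(a,z)\in\Gamma^\e$. Suppose that it is attained at $(t_\e,a_\e,z_\e)$, and put $x_\e:=X(t_\e,z_\e)$. As in Lemma \ref{contact}, $M^\e\le(\varphi+m_\e)_+$ on the strip. Evaluating at $(t_0,x)$, and letting $\e\to0$ and then $x\downarrow x_0$, gives $\liminf m_\e\ge0$.

On the other hand, suppose that $(t_\e,x_\e)\to(t,x)$ along a further subsequence. By \eqref{label} and \eqref{init1}, for every $h>0$,
\[
a_\e=S^\e(t_\e,x_\e)+O(\e)\le M^\e(t,x+h)+o(1).
\]
Hence $\limsup m_\e\le(M-\varphi)(t,x)$ along that subsequence. It follows that $(t_\e,x_\e)\to(t_0,x_0)$, $m_\e\to0$ and $a_\e\to a_0$.

For small $\e$, the time $t_\e$ is an interior maximum point, so $\varphi_t+V\varphi_x=0$ there. Lemma \ref{contact}, applied to $\varphi+m_\e$, and \eqref{init2} give
\[
0\ge\varphi_t+\varphi_x\bigl(W(a_\e)+B^\e+\theta\varphi_t-o(1)\bigr)\qquad\text{at }(t_\e,x_\e).
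\]
Letting $\e\to0$ proves the subsolution inequality, and hence existence.

Now let $M$ be any solution. Proposition \ref{compare} with $U=M_-$, and its reflection, show that for small $\e$
\begin{equation}\label{sandwich}
M\bigl(t,X-\delta(1+t)\bigr)-\delta\le a\le M\bigl(t,X+\delta(1+t)\bigr)+\delta
\end{equation}
for all $t\ge0$ and all labelled followers. Since the labels are uniform,
\[
M(t,x-\delta(1+t))-\delta\le M^\e(t,x)\le M(t,x+\delta(1+t))+\delta.
\]
Therefore
\[
d_1(n_t^\e,n_t)=\int_\R|M^\e-M|\,dx\le2\delta(1+t)+\delta(|I|+2Rt).
\]
This proves (i) for the whole family. Every solution is the limit of the same family, so the solution is unique.
\end{proof}

\subsection{Identification of the velocity}

\begin{proof}[Proof of Theorem \ref{main}: \textup{(ii)} and \textup{(iii)}]
We have $j^\e=-\partial_tM^\e$ and $|j^\e|\le Rn^\e$. By (i), $j^\e$ converges narrowly on bounded time intervals to $j:=-\partial_tM$, and $j=un$ with $|u|\le R$.

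We claim that $M$ is locally Lipschitz in time, uniformly in $x$. On a bounded region, any test function touching $M$ from above satisfies $\varphi_t\le C:=\sup|\omega|/\theta$, because $\varphi_x\ge0$. Given $t_1<t_2$, $x$ and $C'>C$, maximize
\[
M(t,y)-C't-\kappa^{-1}\bigl((y-x)^2+(t-t_2)_+^2\bigr)
\]
over $t\ge t_1$ and $y\in\R$. As $\kappa\to0$, the maximum points approach $[t_1,t_2]\times\{x\}$, so they must eventually lie on $\{t=t_1\}$. Upper semicontinuity then gives $M(t_2,x)-M(t_1,x)\le C'(t_2-t_1)$. Reflection gives the opposite bound for $M_-$, and taking right limits gives it for $M$. Thus $j$ is a locally bounded function, and $u=0$ on the singular part of $n$.

By \eqref{speed}, $M$ is nondecreasing in each of the coordinates $x\pm Rt$. A function of several variables that is monotone in each of them is differentiable almost everywhere \cite{CC}. At a point of differentiability, $M_-$ has the same value and differential as $M$. There, $M$ can be touched from above and $M_-$ from below by $C^1$ functions with that differential. Hence \eqref{hj} holds pointwise almost everywhere:
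\begin{equation}\label{flux}
j=\frac{\omega\,n^{ac}}{1+\theta n^{ac}}.
\end{equation}
This is the formula for $u$. The continuity equation is immediate. The chain rule in time gives $\partial_tA(M)=-W(M)j$. Since $\partial_tB+u\partial_xB=F(t,x,u)$, we obtain
\[
\partial_t\bigl(\partial_xA(M)+Bn\bigr)+\partial_x(\omega j)=n\,\partial_tB+j\,\partial_xB=nF(t,x,u).
\]

For (iii), note that $M$ depends on the followers' data only through $(n_0,u_0)$. We may therefore compute it from $f_0^\e=n_0\otimes\delta_{u_0}$. Proposition \ref{prelim}(ii) then gives $j^\e\ge v_*n^\e$, so $u\ge v_*$. By (ii), $n$ has no singular part and $1+\theta n=\omega/u\le\omega/v_*$ a.e. on $\{n>0\}$.
\end{proof}

\subsection{Convergence to a monokinetic distribution}

\begin{proof}[Proof of Theorem \ref{main}: \textup{(iv)}]
Let $\overline G(s):=G((s,\infty))$ and $Q_\e(t,x):=\e^{-1}\overline G(t/\e)\one_{t>0}\,\phi_\e(|x|)$. The kernel $Q_\e$ has total mass $\theta$. Primes will refer to an independent labelled follower. The fundamental theorem of calculus gives
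\[
S^\e(t,x)=\E'\,\Phi\Bigl(\frac{x-X'(t)}\e\Bigr)+\e\,(Q_\e*j^\e)(t,x).
\]
Set $\Lambda(r):=\int_r^\infty(1-\Phi)$ and
\[
\mathcal E(t):=\E\E'\Bigl[\one_{a'<a}\,\Lambda\Bigl(\frac{X(t)-X'(t)}\e\Bigr)\Bigr]\ge0.
\]
The expression $\one_{a'<a}-\Phi((X-X')/\e)$ is almost surely antisymmetric in the two followers, and $\E'\one_{a'<a}=a$. Therefore
\[
\frac1\e\,\E\Bigl[\Bigl(a-\E'\Phi\Bigl(\frac{X-X'}\e\Bigr)\Bigr)V\Bigr]=\frac1\e\,\E\E'\Bigl[\one_{a'<a}\,(1-\Phi)\Bigl(\frac{X-X'}\e\Bigr)(V-V')\Bigr]=-\frac{d\mathcal E}{dt}.
\]
Multiplying \eqref{label} by $V$ and integrating, we obtain
\begin{equation}\label{energy}
\int_0^T\E V^2\,dt+\int_{[0,T]\times\R}(Q_\e*j^\e)\,dj^\e\le\mathcal E(0)+\int_0^T\E\bigl[(W^\e+B^\e)V\bigr]dt.
\end{equation}

\emph{\textbf{Step 1.}} We show that $\mathcal E(0)\to0$. We have $\Lambda(r)=\Lambda(|r|)+(-r)_+$. The first summand is bounded and vanishes at infinity. Its contribution tends to zero, since $n_0^\e\to n_0$ and $n_0$ has no atoms. The second summand only sees pairs with $a'<a$ and $x'>x$. By \eqref{init1}, these satisfy $|a-a'|\le C\e$ and $|x-x'|=o(1)$. They have probability $O(\e)$, so they contribute $o(1)$.

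\emph{\textbf{Step 2.}} Let $X^0(t,\cdot)$ be the quantile function of $n_t$. By \eqref{sandwich}, $\E|X(t,z)-X^0(t,a)|\to0$ for each $t$. By Lemma \ref{initial}, $\E|W^\e-W(a)|\to0$. Hence
\begin{align*}
\int_0^T\E[W^\e V]\,dt&\to\int_0^1W(a)\bigl(X^0(T,a)-X^0(0,a)\bigr)da\\
&=\int_\R\bigl(A(M_0(x))-A(M(T,x))\bigr)dx=\iint W(M)j.
\end{align*}
Here and below, double integrals are over $[0,T]\times\R$. Also $\int_0^T\E[B^\e V]dt\to\iint Bj$. By \eqref{flux}, the right-hand side of \eqref{energy} tends to
\[
\iint\omega j=\iint u^2n+\theta\iint j^2.
\]

\emph{\textbf{Step 3.}} The history affects $Q_\e*j^\e$ only for $t\le\e\tau$. Its contribution to \eqref{energy} is at most
\[
\theta\tau R^2\sup_{x\in\R,\ -\e\tau\le s\le0}\int\phi(|x-y|/\e)\,n_s^\e(dy).
\]
This tends to zero, because $\phi$ is bounded and vanishes at infinity, and $M^\e(s,\cdot)\to M_0$ uniformly. The remaining part is $\mathcal Q_\e(j_T^\e,j_T^\e)$, where $j^\e_T:=j^\e\one_{[0,T]}$ and $\mathcal Q_\e$ is the bilinear form with the even kernel $\frac1{2\e}\overline G(|t|/\e)\phi_\e(|x|)$.

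Under the hypotheses of (iv), $\overline G$ is continuous and convex on $[0,\infty)$ and vanishes at infinity. So $\overline G(|\cdot|)$ is positive definite by P\'olya's criterion, and $\mathcal Q_\e$ is a nonnegative form. For $\xi\in C_c((0,T)\times\R)$ it follows that
\[
\mathcal Q_\e(j_T^\e,j_T^\e)\ge2\mathcal Q_\e(j_T^\e,\xi)-\mathcal Q_\e(\xi,\xi)\to\theta\iint(2j\xi-\xi^2).
\]
Letting $\xi\to j$ in $L^2$, we deduce from \eqref{energy} that
\[
\limsup_{\e\to0}\int_0^T\E V^2\,dt\le\iint u^2n.
\]
Any narrow limit $f$ of $f_t^\e dt$ has density $n$ and momentum $un$. Thus $\int|v-u|^2df=\int v^2df-\iint u^2n\le0$, which proves (iv).
\end{proof}

\section{Emergence of leadership in the hydrodynamic regime}\label{sec4}

In this section $\rho\equiv0$. Thus $B=B^\e=0$, and the velocities of the leaders play no role.

\begin{proof}[Proof of Theorem \ref{leader}]
\emph{(i)} Use a common bound $R$ for the two profiles. By Theorem \ref{main}(iii) and \eqref{speed}, $\widetilde M$ is Lipschitz. Let $U:=\max\{\widetilde M,a_1\}$ and $H(p):=p/(1+\theta p)$. The gradient of $U$ vanishes almost everywhere on $\{U=a_1\}$, and $W=\widetilde W$ on $[a_1,1]$. So \eqref{flux} gives
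\[
\partial_tU+W(U)H(\partial_xU)=0\quad\text{a.e.}
\]
The function $H$ is bounded and concave on $[0,\infty)$, and $W$ is positive and continuous. By Jensen's inequality, the mollifications $U^\kappa$ satisfy
\[
\partial_tU^\kappa+W(U^\kappa)H(\partial_xU^\kappa)\ge-e_\kappa,\qquad e_\kappa\to0\ \text{ as }\kappa\to0.
\]
Supersolutions are stable under uniform convergence, so $U$ is a supersolution. It satisfies \eqref{speed}, and $U(0,\cdot)=\max\{M_0,a_1\}\ge M_0$. Proposition \ref{compare} gives $M^\e(t,x)\le U(t,x+\delta(1+t))+\delta$ for small $\e$. Letting $\e\to0$ and then $\delta\to0$, we get $M\le\max\{\widetilde M,a_1\}$. Exchanging the two profiles completes the proof.

\emph{(ii)} Fix $x_-<x_1<x_2<x_+$ and a nonzero number $k<c(x_1)$. We claim that there is $C$ such that, for all small $\e$,
\begin{equation}\label{lower}
X^\e(t,z)\ge kt-C\qquad\text{for }t\ge0\text{ and }z=(x,v)\in\supp f_0^\e\text{ with }x\ge x_2.
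\end{equation}
Since $c$ is continuous, finitely many such estimates give the required lower bound on $I'$, up to any prescribed error. The upper bound follows by reflection.

Let $a_1:=M_0(x_1)$ and consider the barrier $\varphi(t,x):=b+\chi(x-kt+L)$. The level $b\in(0,a_1]$ and the parameters $\eta,\ell$ of $\chi$ are chosen below, independently of $\e$. Then $L$ is taken so large that $\varphi>1$ along all histories on $[-\e\tau,0]$.

Suppose that the inequality $a<\varphi(t,X(t,z))$ fails for the first time at some $t>0$, for a follower $(a,z)$. Put $r:=X(t,z)-kt+L$ and $p:=\chi'(r)$, so that $a=b+\chi(r)>b$. As in Step 3 of Proposition \ref{compare}, $V\le k$. Since $\varphi_t=-kp$, Lemma \ref{contact} and \eqref{init2} give
\begin{equation}\label{touch}
W(a)\le k(1+\theta p)+o(1).
\end{equation}

\textbf{\emph{Case 1.}} Let $k>0$. Then $c(x_1)=\min_{[a_1,1]}W$. Take $b=a_1$, $\eta=1$, and $\ell$ so large that $k(1+\theta/\ell)<c(x_1)$. As $p\le1/\ell$, \eqref{touch} is impossible for small $\e$.

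\textbf{\emph{Case 2.}} Let $k<0$. Since $k<c(x_1)\le\max_{[0,a_1]}W$, we can choose $b,\eta>0$ such that $W\ge k+\eta$ on $[b,b+\eta]\subset(0,a_1)$. Take $\ell$ so small that $k(1+\theta\eta/(2\ell))<\min W-1$. If $r\le0$, then $a\in[b,b+\eta]$ by \eqref{chi}, so $W(a)\ge k(1+\theta p)+\eta$. If $r>0$, then $p\ge\eta/(2\ell)$, so $W(a)\ge k(1+\theta p)+1$. Again \eqref{touch} is impossible for small $\e$.

Thus $\chi(X-kt+L)>a-a_1$ for all times. For $x\ge x_2$ and small $\e$, \eqref{init1} gives $a-a_1\ge\frac12(M_0(x_2)-a_1)>0$. Inverting $\chi$ proves \eqref{lower}.
\end{proof}

\section{The limit in arbitrary dimension for analytic data}\label{sec5}

There is no first-order reduction in general dimension. The memory term is of the same order as $\partial_tu$, so we first invert it. We then run a Cauchy-Kovalevskaya argument with a weighted norm, in the manner of \cite{Wal}.

\begin{proof}[Proof of Theorem \ref{analytic}]
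\emph{\textbf{Step 1.}} The velocities and accelerations of the leaders are bounded uniformly in $\e$, by the argument of Proposition \ref{prelim}(ii) applied to each component. By Gr\"onwall's lemma, their characteristics converge to the undelayed ones on bounded time intervals. Hence $F^\e:=\mathcal F^\e_\rho[g^\e]$ is affine in $v$, with coefficients that are holomorphic and uniformly bounded in the strip and converge locally uniformly to those of $F^0:=F$.

Write $\langle\cdot\rangle$ for integration against $G(ds)\phi(|\zeta|)d\zeta$, and $n^\flat:=n(t-\e s,x-\e\zeta)$, and similarly for $u$. The measure $n\otimes\delta_u$ solves the follower equation if
\[
\partial_tn=-\nabla\cdot(nu),\qquad\partial_tu+u\cdot\nabla u=F^\e(t,x,u)+\e^{-1}\langle n^\flat(u^\flat-u)\rangle.
\]
Let $q:=\partial_tu$, which vanishes for $t<0$, and $K_\e q(t):=\int_0^\tau\overline G(\sigma)q(t-\e\sigma)d\sigma$, where again $\overline G(\sigma)=G((\sigma,\infty))$. Splitting $u^\flat-u$ into a space increment and a time increment, the second equation becomes $(1+n_0K_\e)q=\mathcal R_\e$, with
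\begin{equation}\label{rem}
\begin{aligned}
\mathcal R_\e:={}&F^\e(t,x,u)-u\cdot\nabla u-\Bigl\langle n^\flat\int_0^1\zeta\cdot\nabla u(t-\e s,x-\sigma\e\zeta)\,d\sigma\Bigr\rangle\\
&-\Bigl\langle\bigl(n^\flat-n_0(x)\bigr)\int_0^sq(t-\e\sigma,x)\,d\sigma\Bigr\rangle.
\end{aligned}
\end{equation}
This also makes sense for $\e=0$, where it is exactly the velocity equation in \eqref{hydro}.

\emph{\textbf{Step 2.}} We use the Paley-Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}: an element of the convolution algebra $\mathbb C\delta_0+L^1(0,\infty)$ of the form $\delta_0+k$ is invertible if its Laplace transform has no zero in $\{\operatorname{Re}\lambda\ge0\}$. For $\beta\ge0$, the transform of $\delta_0+\beta\overline G$ equals $1+\beta\theta$ at $\lambda=0$. Elsewhere it equals
\[
\frac1\lambda\Bigl(\lambda+\beta-\beta\int e^{-\lambda s}G(ds)\Bigr),
\]
which is nonzero because $|\lambda+\beta|>\beta$. The inverse $\mathcal K_\beta$ therefore exists for $\beta\in[0,\sup_{\R^d}n_0]$. It extends holomorphically, with bounded norm, to a compact complex neighbourhood of this segment. Its total mass is $(1+\beta\theta)^{-1}$.

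Decrease $r\le1$ so that $n_0$ maps the strip into this neighbourhood, and so that $\nabla n_0$ and $\nabla u_0$ are bounded on the strip. On functions that vanish for negative times,
\begin{equation}\label{resolvent}
(1+n_0K_\e)^{-1}\mathcal R(t,x)=\int_{[0,\infty)}\mathcal R(t-\e\sigma,x)\,\mathcal K_{n_0(x)}(d\sigma).
\end{equation}

\emph{\textbf{Step 3.}} For $L\ge1$, let $D(t,x):=r-|\operatorname{Im}x|-Lt$ and $\Omega:=\{t>0,\ D>0\}$. Consider the Banach space of continuous functions $P=(p,q)$ on $\Omega$, holomorphic in $x$ and real for real $x$, with norm $\|P\|:=\sup_\Omega D^{1/2}|P|$. Extend them by zero to $t\le0$. Cauchy's inequality gives $|\nabla P|\le C\|P\|D^{-3/2}$, and therefore
\begin{equation}\label{nagumo}
\Bigl|\int_0^tP\,dt'\Bigr|\le\frac2L\|P\|,\qquad\Bigl|\nabla\int_0^tP\,dt'\Bigr|\le\frac CL\|P\|\,D^{-1/2}.
\end{equation}
Given $P$, set $(n,u):=(n_0,u_0)+\int_0^tP\,dt'$ and
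\[
\mathcal T_\e P:=\bigl(-\nabla\cdot(nu),\ (1+n_0K_\e)^{-1}(\one_{t>0}\mathcal R_\e)\bigr).
\]
Real translations preserve $D$, and backward shifts in time increase it. So \eqref{resolvent} is bounded in this norm, and $\|\mathcal T_\e0\|\le C_1$, uniformly in $L\ge1$ and $\e\in[0,1]$.

Apart from the last term of \eqref{rem}, each term is either affine in $u$ or a product of one undifferentiated unknown and one gradient. In the last term, $|n^\flat-n_0(x)|\le2\|P\|/L+C\e|\zeta|$. By \eqref{nagumo} and (A2), the Lipschitz constant of $\mathcal T_\e$ on the ball $\|P\|\le2C_1$ is at most $C(L^{-1}+\e)$. Fix $L$ large and $\e_0$ small so that this is at most $1/2$. For each $\e\in[0,\e_0]$ there is then a fixed point $P_\e$, and
\begin{equation}\label{picard}
\|P_\e-\mathcal T_\e^k0\|\le2^{1-k}C_1.
\end{equation}
This gives classical solutions up to $T:=r/(2L)$. Their densities remain probability densities, since they are transported by bounded Lipschitz fields.

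\emph{\textbf{Step 4.}} Suppose that functions $\widetilde P_\e$ in the ball converge locally uniformly in $\Omega$ to $\widetilde P_0$. By Cauchy's inequality and dominated convergence, the associated $(n,u)$, their gradients and $\mathcal R_\e$ also converge locally uniformly. The measures $\mathcal K_\beta$ form a norm-compact family, so their tails are uniformly small. Hence \eqref{resolvent} converges locally uniformly to $\mathcal R_0/(1+\theta n_0)$, and $\mathcal T_\e\widetilde P_\e\to\mathcal T_0\widetilde P_0$.

By induction, $\mathcal T_\e^k0\to\mathcal T_0^k0$ locally uniformly for every $k$. By \eqref{picard}, $P_\e\to P_0$ in the same sense. The functions $P_\e$ are uniformly bounded on $(0,T]\times\R^d$, so integration in time completes the proof.
\end{proof}

\section{Conclusions}

A memory as short as the relaxation time of the followers changes the macroscopic equations at leading order. On the line, under (A1)--(A4), the density and momentum of the delayed system converge for all times to a solution of a traffic model, selected by \eqref{hj}. Without leaders, a right-moving flock becomes hierarchical in this limit, and its long-time mean velocities are given by a minimum over the agents ahead.

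Several questions remain open. We have not treated time-dependent memory windows, which destroy the first-order reduction, nor initial densities with gaps or jumps. Remark \ref{sharp} shows that jumps can require a different selection rule. We do not know whether the positivity conditions in Theorem \ref{main}(iv) are needed. In dimension $d\ge2$, the limit for non-analytic data and its continuation past singularities are also open.

\end{document}
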